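# Incentivizing Compliance with a Single Regret Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** When participants in a trial may ignore their assignments, a planner must win their compliance and correct for selection bias at the same time. Ngo, Stapleton, Syrgkanis and Wu (2021) gave a recommendation policy that does both and has regret $\tilde O(\sqrt T)$. We give a short, self-contained proof of their theorem for the same policy. We show that the recommendation in round $t$ loses $\tilde O(1/\sqrt t)$ against the best action. Averaged over an agent's prior, this bound gives compliance. Summed over rounds, it gives the regret guarantee. The only outside result in the proof is Hoeffding's inequality.

## 1 Introduction

Patients can decline a drug, and workers can skip a training course. Those who opt in may differ from those who opt out, so comparing their outcomes misjudges the treatment. Ngo, Stapleton, Syrgkanis and Wu [NSSW21] study a planner who faces such participants one at a time and can only advise them. The participants hold different priors, and at first none follows advice. The planner gradually makes its advice credible and uses it as an instrumental variable (IV).

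Their main result (Lemmas 5.4 and 5.5 there) concerns a two-part policy $\pi_c$ whose first part lasts $L$ rounds. For large $T$, its regret is at most $L+O(\sqrt{T\log(T/\delta)})$ with probability $1-\delta$, and $O(\sqrt{T\log T})$ in expectation. Only a fraction of the population needs to comply when the second part begins.

In this paper we reprove this result, as Theorem 5.2, by following one quantity: the regret $r_t$ of the *recommended* action. A one-line identity shows that an agent complies whenever she expects $r_t$ to be small. Incentives and regret then become the same problem.

**Complete non-compliance.** Section 3 treats the first part of the policy. One tail bound gives the original exploration rate.

**Partial compliance.** Section 4 shows that $r_t=\tilde O(1/\sqrt t)$ in the second part. An exact formula for the mean of the IV denominator replaces the original counting of agents by type and recommendation.

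**Regret minimization.** Section 5 deduces full compliance and the regret bound together. We need no four-way split on the treatment effect, no separate argument for full compliance, no bound on the stopping time, and no optimization over the size of the effect. Section 6 applies the same idea to $k$ treatments.

The proof also covers two situations that the original passes over. The first part can issue a constant recommendation, which leaves the IV estimate undefined. And some agents can still be non-compliant after the planner has found the best action.

### 1.1 Related Work

The model and Algorithms 1 and 2 are from [NSSW21], whose proof of the theorem is the only earlier one we know. The algorithms adapt the hidden exploration and racing stages of Mansour, Slivkins and Syrgkanis [MSS15], the latter based on action elimination [EMM06]. Our Lemma 3.1 is a condensed form of the hidden exploration argument in [MSS15, NSSW21].

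The principle that good advice is followed has several precedents. It underlies the case analysis in [MSS15]. Sellke and Slivkins [SS21] and Kalvit, Slivkins and Gur [KSG24] show that standard bandit algorithms become incentive compatible after a warm start. Closest to our Lemma 2.2, Ramalingam, Bastani and Roth [RBR26] derive approximate incentive compatibility from swap regret, for agents unsure of their arrival times. We need exact compliance at known times, while other agents are disobeying.

On the statistical side, the absence of defiers is the monotonicity condition of Imbens and Angrist [IA94]. Clearing the IV denominator goes back to Anderson and Rubin [AR49]. We handle early stopping with the usual reward-tape device [Sli19]. Kallus [Kal18] and Della Penna [DP26] study IV bandits in which compliance behavior is given and cannot be influenced.

## 2 Treatment-Control Model

An *environment* specifies an effect $\theta\in[-1,1]$ and a law of the baseline reward for each type of agent. Given the environment, the types and baseline rewards $(u_t,g_t)$, $t\le T$, are i.i.d., with $u_t$ drawn from a fixed distribution. Agent $t$ receives a recommendation $z_t\in\{0,1\}$, chooses $x_t\in\{0,1\}$, and earns
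$$y_t=\theta x_t+g_t .$$
The planner sees $(z_t,x_t,y_t)$ and commits publicly to a policy. Writing $\theta^\pm=\max(\pm\theta,0)$, its regret is $R(T)=\sum_{t\le T}(\theta^+-\theta x_t)$.

**Beliefs and choices.** Type $u$ has a prior over environments, with expectation $\mathbb E_u$ and mean effect $\mu_u=\mathbb E_u\theta$. Its *default* action is $d(u)=\mathbf 1[\mu_u>0]$. Agent $t$ knows $t$ and takes the treatment exactly when $\mathbb E_{u_t}[\theta\mid z_t]>0$. After a recommendation of prior probability zero, she keeps her default.

By recursion on $t$, the policy determines functions $X_t$ with $x_t=X_t(u_t,z_t)$. These functions are the same in every environment. Type $u$ *complies* in round $t$ if $X_t(u,z)=z$ for both values of $z$.

**Assumption 2.1 (Standing conditions).**

1. In every environment, $g_t$ is $\sigma$-sub-Gaussian about its mean, both unconditionally and given $d(u_t)$.
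2. There are no defiers: $X_t(u,d(u))=d(u)$.
3. With $m_u=\min\{\mathbb E_u\theta^+,\mathbb E_u\theta^-\}$, we have $m:=\inf_u m_u>0$.

All three conditions are used in [NSSW21]. The second appears in the proof of their Theorem B.2, where every non-complier takes her default. The third is needed in their Lemma D.1, whose constant is a lower bound on $m_u$. That constant is $\tau\mathbb P_u[\theta>\tau]$ if $\mu_u<0$, and $\tau\mathbb P_u[\theta<-\tau]$ otherwise.

Define the regret of the recommendation by
$$r_t=\theta^+-\theta z_t\in[0,|\theta|].$$

**Lemma 2.2 (Small regret implies compliance).** Under any policy, type $u$ complies in round $t$ if $\mathbb E_u r_t<m_u$.

*Proof.* We have
$$\theta z_t=\theta^+-r_t,\qquad \theta(1-z_t)=r_t-\theta^- .$$
Under $\mathbb E_u$, the first expression has positive mean and the second has negative mean. ∎

### 2.1 Recommendations as Instruments

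Fix a confidence parameter $\eta\in(0,1)$, and put
$$\lambda=\log(2/\eta),\qquad K=(6\sigma+1)\sqrt\lambda .$$
For a sample $S=(z_i,x_i,y_i)_{i\le n}$, let $w_i=z_i-\bar z$. Then $\sum_i w_i=0$ and $\|w\|^2=n\bar z(1-\bar z)\le n/4$. The Wald estimator and its radius are given by
$$D=\sum_i w_ix_i,\qquad \hat\theta=\frac1D\sum_i w_iy_i,\qquad A=\frac{2\sigma\sqrt{2n\lambda}}{|D|}.$$
If $D=0$, set $\hat\theta=0$ and $A=\infty$. Part (a) below is Theorem 2.1 of [NSSW21].

**Theorem 2.3 (Wald estimator).** Fix the environment and the instruments $z_1,\dots,z_n$. Then
$$\mathbb E D=\sum_i|w_i|\;\mathbb P[x_i\ne d(u_i)]. \tag{1}$$
With probability at least $1-\eta$, both of the following hold:

- (a) $|\hat\theta-\theta|\le A$;
- (b) if $|\theta|\le2A$, then $|\theta|\,\mathbb ED\le K\sqrt n$.

*Proof sketch.* Agents leave their defaults only in the recommended direction, which gives (1). For (a) and (b), apply Hoeffding's inequality with weights $w$. Appendix B has the full proof.

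## 3 Starting from Complete Non-Compliance

The first algorithm watches agents who act on their own. It then hides a few exploratory recommendations among informative ones. Let $p_0,p_1>0$ be the fractions of agents with defaults $0$ and $1$.

> **Algorithm 1 [NSSW21].** Parameters: integers $\ell_0,\ell_1,\ell\ge1$, a real $G$, and $\rho,\delta_0\in(0,1)$ with $\rho\ell$ an integer.
>
> 1. Give no advice for $L_0=\lceil2\max(\ell_0/p_0,\ell_1/p_1)\rceil$ rounds. Let $\bar y^j$ be the average reward of action $j$. Let $\xi$ be the event that each action $j$ was taken at least $\ell_j$ times and
> $$\bar y^1-\bar y^0>\tfrac12+G+e_0+e_1,\qquad e_j=\sigma\sqrt{2\log(2/\delta_0)/\ell_j}.$$
> 2. Among the next $\ell$ rounds, draw a uniformly random set $E$ of size $\rho\ell$. Recommend $1$ if $t\in E$ or $\xi$ holds, and $0$ otherwise.

The algorithm lasts $L=L_0+\ell$ rounds. Call type $u$ *targeted* if
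$$\mu_u<0,\qquad \delta_0<\frac{\mathbb P_u[\xi]}8,\qquad \rho\le\frac{\mathbb P_u[\xi]}{\mathbb P_u[\xi]-4\mu_u},$$
and its prior is supported on environments with $\mathbb E[g_t\mid d(u_t)=1]-\mathbb E[g_t\mid d(u_t)=0]\le G$.

These are the parameter conditions of [NSSW21, Lemma 3.2]. The proof there treats the two baseline means as constants under the prior, with difference below $G$. The support condition makes this explicit.

**Lemma 3.1 (Compliance in Algorithm 1).** A targeted type $u$ complies throughout step 2. Moreover,
$$\mathbb P_u[\xi,\ \theta\le\tfrac12]\le\delta_0<m_u/2 .$$

*Proof sketch.* The event $\xi$ is unlikely unless $\theta>1/2$, and the gain on $\xi$ pays for the exploration. Appendix C has the full proof.

## 4 Building on Partial Compliance

The second algorithm races the two actions until a confidence interval excludes zero.

> **Algorithm 2 [NSSW21].** Parameters: $\eta$ and an integer $h\ge1$. Let $S_0$ be the sample from step 2 of Algorithm 1. For $q=0,1,\dots$:
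>
> 1. Take $(\hat\theta,A)$ from whichever of $S_0,\dots,S_q$ has the smallest radius.
> 2. If $|\hat\theta|>A$, end the race and recommend $\mathbf 1[\hat\theta>0]$ in all remaining rounds.
> 3. Otherwise run phase $q+1$: recommend $0,1,0,1,\dots$ for $2h$ rounds, and add these observations to $S_q$ to form $S_{q+1}$.

For $t>L$, the *scheduled* recommendation $s_t$ is the one given if the race is still running. For $L_0<t\le L$, put $s_t=z_t$. Feeding the schedule to the agents produces the samples
$$\tilde S_q=\big(s_t,\ X_t(u_t,s_t),\ \theta X_t(u_t,s_t)+g_t\big)_{L_0<t\le L+2hq}.$$
They are defined even after the race ends, and $S_q=\tilde S_q$ whenever the algorithm forms $S_q$.

Condition on the environment, the first $L_0$ rounds and $E$. The schedule is then fixed, so Theorem 2.3 applies to each $\tilde S_q$. Let $\Delta_q$ be the conditional mean of its denominator $D$. Call a run *clean* if (a) and (b) hold for every $\tilde S_q$. There are at most $T$ such samples, so in every environment, and hence under every prior,
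$$\mathbb P[\text{not clean}]\le T\eta. \tag{2}$$

Call the policy *$p$-tuned* if the types satisfying $X_t(u,s_t)=s_t$ for all $t>L$ have total mass at least $p>0$.

**Lemma 4.1 (Regret of a recommendation).** On a clean run:

- (i) after the race ends, $r_t=0$;
- (ii) if phase $q+1$ is started, then $|\theta|\Delta_q\le K\sqrt{\ell+2hq}$;
- (iii) if the policy is $p$-tuned, then with $B=16K/p$,
$$r_t\le B/\sqrt t\qquad\text{for all } t\ge2L+4h .$$

*Proof sketch.* Parts (i) and (ii) read the stopping rule through Theorem 2.3. For (iii), formula (1) gives $\Delta_q\ge pt/16$. Appendix D has the full proof.

## 5 Combined Recommendation Policy

### 5.1 The Policy $\pi_c$

The policy $\pi_c$ runs Algorithm 1 and then Algorithm 2. Its definition in [NSSW21] requires parameters under which a fraction $p>0$ of agents (their $p_{c_2}$) comply throughout Algorithm 2. In particular, it is $p$-tuned. The next lemma shows how to obtain a tuned policy from the priors of the targeted types alone.

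**Lemma 5.1 (Choice of $\ell$).** Let $C$ be a set of targeted types of mass $p>0$. Suppose that, for all $u\in C$,
$$T\eta\le\frac{m_u}4\qquad\text{and}\qquad \ell\ge\Big(\frac{4K}{p\rho(1-\rho)m_u}\Big)^2 .$$
Then the policy is $p$-tuned.

*Proof sketch.* Only rounds scheduled for treatment need an argument. On $\xi$, treatment is rarely a mistake. Off $\xi$, the race starts only if $|\theta|$ is small. So Lemma 2.2 applies. Appendix E has the full proof.

The planner may replace $m_u$ here by the lower bound $\tau\mathbb P_u[\theta>\tau]$, which [NSSW21] assume it knows.

### 5.2 Regret Analysis

**Theorem 5.2 (Regret of $\pi_c$).** Suppose Assumption 2.1 holds, the policy is $p$-tuned, and $T\eta\le m/4$. Put
$$B=\frac{16(6\sigma+1)\sqrt{\log(2/\eta)}}p,\qquad t^*=\max\Big\{2L+4h,\ \frac{4B^2}{m^2}\Big\}.$$
Then every type complies in every round $t\ge t^*$. In every environment, with probability at least $1-T\eta$,
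$$R(T)\le t^*+2B\sqrt T .$$

In particular, let $\delta\in(0,1)$ and $\eta=\delta/T^2$, and let $T$ be large enough that $\sqrt T\ge\max\{L,h,B/m^2\}$. Then, with probability at least $1-\delta$,
$$R(T)\le L+6B\sqrt T=L+O\big(\sqrt{T\log(T/\delta)}\big).$$
Taking $\delta=1/T$ gives $\mathbb E R(T)=O(\sqrt{T\log T})$ in every environment, and so under every prior.

*Proof sketch.* Average Lemma 4.1(iii) over a prior and apply Lemma 2.2. Then sum Lemma 4.1(iii) over $t$. Appendix E has the full proof.

The constants in $O(\cdot)$ depend only on $\sigma$ and $p$. The types that are hardest to persuade affect only how large $T$ must be. Lemma 5.1 allows $L=O(\log(T/\delta))$, so for fixed $h$ the size condition holds for all large $T$.

## 6 Many Treatments

The main theorem does not depend on this section. Here we show that Lemma 2.2 also handles $k$ treatments. Let $\theta\in[-1,1]^k$ and $y_t=\theta_{x_t}+g_t$, where $g_t$ is $\sigma$-sub-Gaussian with mean zero. Agents choose a treatment of highest posterior mean, and regret is measured against $\max_a\theta_a$. Put
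$$r_t=\max_a\theta_a-\theta_{z_t},\qquad \Gamma_a=\big(\theta_a-\max_{b\ne a}\theta_b\big)^+ .$$

**Assumption 6.1 (Priors for $k$ treatments).**

1. Under each prior, $\theta_1,\dots,\theta_k$ and the family of baseline laws are independent, and the means of $\theta_1,\dots,\theta_k$ strictly decrease.
2. $m:=\inf_{u,a}\mathbb E_u\Gamma_a>0$.
3. Some type $v$, with mass $p>0$ and prior means $\mu_i$, satisfies $\mathbb P_v[\max_{j<i}\theta_j\le\mu_i-\frac14]\ge\beta>0$ for all $i\ge2$.

The planner knows these constants.

**Theorem 6.2 (Regret for $k$ treatments).** Under Assumption 6.1, there is a policy with $\mathbb E R(T)=O(\sqrt{kT\log T})$ in every environment, for all large $T$.

*Proof sketch.* Explore the treatments in order, discard those that are clearly inferior, and run a standard bandit algorithm on the rest. Every recommendation then has small regret, so everyone complies. Appendix F has the full proof.

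The bound stated in [NSSW21, Lemma 6.6] is $O(k\sqrt{kT\log(kT)})$. Theorem 6.2 is a variant of that statement. Its policy is different, it assumes independent priors explicitly, and condition 3 replaces their condition on sample averages.

## 7 Conclusion

One bound on the regret of a recommendation yields both full compliance and the regret guarantee for $\pi_c$. The first-stage data only have to persuade some agents to take the treatment when it is scheduled.

**Future work.** Lemma 2.2 is indifferent to how earlier agents behave, but formula (1) needs the absence of defiers. It would be useful to find a policy that tolerates them.

## Appendix A: Standard Results

A variable $Y$ is $\sigma$-sub-Gaussian about its mean if $\mathbb Ee^{a(Y-\mathbb EY)}\le e^{a^2\sigma^2/2}$ for all real $a$. A $\{0,1\}$-valued variable has this property with $\sigma=1/2$.

**Hoeffding's inequality** [LS20, Chapter 5]. For independent such variables $Y_i$, fixed weights $w_i$ and $s>0$,
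$$\mathbb P\Big[\sum_i w_i(Y_i-\mathbb EY_i)>\sigma\|w\|\sqrt{2s}\Big]\le e^{-s}.$$

**UCB** ([LS20, Theorem 7.2], rescaled; used only in Appendix F). On at most $k$ arms with $\sigma$-sub-Gaussian rewards and means in $[-1,1]$, UCB has expected regret at most $8\sigma\sqrt{kn\log n}+6k$ over $n$ rounds.

## Appendix B: Proof for the IV Estimator

*Proof of Theorem 2.3.* There are no defiers, so $x_i\ne d(u_i)$ implies $x_i=z_i$. Hence
$$w_i\,(x_i-d(u_i))=|w_i|\,\mathbf 1[x_i\ne d(u_i)].$$
The types are identically distributed and $\sum_i w_i=0$, so $\sum_i w_id(u_i)$ has mean zero. Summing and taking expectations gives (1).

Apply Hoeffding's inequality to both tails of the first sum below with $s=2\lambda$, and to the lower tail of $D$ with $s=\lambda$. Except with probability $\eta^2/2+\eta/2\le\eta$,
$$\Big|\sum_i w_ig_i\Big|\le\sigma\sqrt{n\lambda}\qquad\text{and}\qquad \mathbb ED\le D+\sqrt{n\lambda/8}.$$
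Here we used that $\sum_i w_ig_i$ also has mean zero.

Part (a) follows because $\hat\theta-\theta=\sum_i w_ig_i/D$ when $D\ne0$. For (b), the hypothesis gives $|\theta D|\le4\sigma\sqrt{2n\lambda}$, even when $D=0$. Since $|\theta|\le1$,
$$|\theta|\,\mathbb ED\le4\sigma\sqrt{2n\lambda}+\sqrt{n\lambda/8}\le K\sqrt n.\qquad∎$$

## Appendix C: Missing Proof for Section 3

*Proof of Lemma 3.1.* Fix an environment in the support of the prior with $\theta\le1/2$, and condition on the actions in step 1. If either count is too small, $\xi$ fails. Otherwise $\bar y^1-\bar y^0$ has mean at most $1/2+G$. So $\xi$ requires that $\bar y^1$ exceed its mean by more than $e_1$, or that $\bar y^0$ fall below its mean by more than $e_0$. Each has probability at most $\delta_0/2$ by Hoeffding's inequality. Thus $\mathbb P_u[\xi,\theta\le1/2]\le\delta_0$.

Since $\theta\ge\frac12-\frac32\mathbf 1[\theta\le\frac12]$ and $\mu_u<0$,
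$$m_u=\mathbb E_u\theta^+\ge\mathbb E_u[\theta\mathbf 1_\xi]\ge\tfrac12\mathbb P_u[\xi]-\tfrac32\delta_0>\tfrac14\mathbb P_u[\xi]>2\delta_0 .$$
The set $E$ is independent of $(\theta,\xi)$. So in step 2, by the condition on $\rho$,
$$\mathbb E_u[\theta z_t]=(1-\rho)\mathbb E_u[\theta\mathbf 1_\xi]+\rho\mu_u>\tfrac14(1-\rho)\mathbb P_u[\xi]+\rho\mu_u\ge0 .$$
Also $\mathbb E_u[\theta(1-z_t)]=\mu_u-\mathbb E_u[\theta z_t]<0$. Hence $u$ complies. ∎

## Appendix D: Missing Proof for Section 4

*Proof of Lemma 4.1.* (i) When the race ends, $|\hat\theta|>A\ge|\hat\theta-\theta|$. So $\hat\theta$ and $\theta$ have the same sign.

(ii) If phase $q+1$ starts, the selected pair satisfies $|\theta|\le|\hat\theta|+A\le2A$. The radius of $S_q$ is at least $A$, so Theorem 2.3(b) applies to $S_q$.

(iii) By (i), we may assume that round $t$ lies in some phase $q+1$. Then $2hq\ge t-L-2h\ge t/2$. So $S_q$ has at most $t$ observations and contains $hq\ge t/4$ pairs of rounds scheduled $0,1$. It follows that $\bar z\in[\frac14,\frac34]$, and every $|w_i|\ge1/4$.

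A type that follows the schedule leaves its default in one round of each pair. Hence (1) gives $\Delta_q\ge phq/4\ge pt/16$. By (ii),
$$r_t\le|\theta|\le\frac{K\sqrt t}{pt/16}=\frac B{\sqrt t}.\qquad∎$$

## Appendix E: Missing Proofs for Section 5

*Proof of Lemma 5.1.* Let $u\in C$ and $t>L$. If $s_t=0$, the scheduled action is the default of $u$, and she follows it. So let $s_t=1$, and consider a clean run. There are three possibilities.

- The race has ended. Then $r_t=0$ by Lemma 4.1(i).
- The race is running and $\xi$ holds. Then $z_t=1$, so $r_t=\theta^-\le\mathbf 1[\theta\le\frac12]$.
- The race is running and $\xi$ fails. Then each of the $\rho\ell$ rounds in $E$ has weight $1-\rho$ in $S_0$. Lemma 3.1 and (1) give $\Delta_0\ge p\rho(1-\rho)\ell$. Phase 1 was started, so Lemma 4.1(ii) gives $r_t\le|\theta|\le K\sqrt\ell/\Delta_0\le m_u/4$.

By Lemma 3.1 and (2),
$$\mathbb E_ur_t\le\delta_0+m_u/4+T\eta<m_u .$$
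So $u$ complies in round $t$ by Lemma 2.2. ∎

*Proof of Theorem 5.2.* For every type $u$ and every $t\ge t^*$, Lemma 4.1(iii) and (2) give
$$\mathbb E_ur_t\le B/\sqrt t+T\eta\le\tfrac34m<m_u .$$
By Lemma 2.2, $x_t=z_t$ in all these rounds. Each earlier round costs at most $1$. So on a clean run,
$$R(T)\le t^*+\sum_{t^*\le t\le T}r_t\le t^*+\sum_{t\le T}\frac B{\sqrt t}\le t^*+2B\sqrt T .$$

Now let $\eta=\delta/T^2$ and $\sqrt T\ge\max\{L,h,B/m^2\}$. Since $B\ge2$ and $m\le1$, we have $T\eta\le\min\{\delta,m/4\}$ and $t^*\le L+4B\sqrt T$. This gives the high-probability bound. Runs that are not clean add at most $T\cdot T\eta\le1$ to the expected regret. As $L\le\sqrt T$, the bound in expectation follows. ∎

## Appendix F: Missing Proof for Section 6

*Proof of Theorem 6.2.* For $a\ne b$,
$$(\theta_a-\theta_b)\,\mathbf 1[z_t=a]\ge\Gamma_a-r_t. \tag{3}$$
Indeed, the right side equals $\theta_a-\max_{c\ne a}\theta_c$ if $z_t=a$, and is at most $0$ otherwise. So type $u$ complies whenever $\mathbb E_ur_t<m$.

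**Policy.** Put $\rho=1/\lceil128/\beta\rceil$, $\varepsilon=\min\{1/16,m/8\}$ and $\varepsilon_i=\varepsilon(p/4)^{k-i}$. By Hoeffding's inequality, we can choose $\ell=O(\log T)$ so that, with probability at least $1-1/T$, a group of $\ell$ fresh agents includes at least $p\ell/2$ of type $v$ and has $|\sum g_t|\le\varepsilon_0\ell$. The constant in $\ell$ depends on $k,p,m,\sigma$.

Run phases $i=1,\dots,k$ of $\ell/\rho$ rounds each. In phase $i$, draw a uniformly random set $E_i$ of $\ell$ rounds, and let $\xi_i=\{\max_{j<i}\hat\theta_j\le\mu_i-\frac18\}$. Recommend $i$ if $t\in E_i$ or $\xi_i$ holds, and $1$ otherwise. Then define $\hat\theta_i$ by the IV equation
$$\sum_{t\in E_i}(y_t-\hat\theta_{x_t})=0,$$
setting $\hat\theta_i=0$ if the equation does not determine it. After phase $k$, run UCB on $\{a:\hat\theta_a\ge\max_b\hat\theta_b-2\varepsilon\}$.

**Exploration.** Let $T\ge66k/\beta$. We prove two claims by induction on $i$. First, nobody takes a treatment $j>i$ in phase $i$. Second, in every environment, $\max_{j\le i}|\hat\theta_j-\theta_j|\le\varepsilon_i$ except with probability $i/T$.

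The earlier phases involve only treatments below $i$. So under each prior, a recommendation in phase $i$ is independent of $\theta_i,\dots,\theta_k$. The ordering of the means gives the first claim.

When the earlier estimates are accurate, $\xi_i$ follows from $\max_{j<i}\theta_j\le\mu_i-\frac14$, and it implies $\max_{j<i}\theta_j\le\mu_i-\frac1{16}$. Hence for $j<i$,
$$\mathbb E_v\big[(\theta_i-\theta_j)\mathbf 1[z_t=i]\big]\ge(1-\rho)\Big(\frac{\beta-k/T}{16}-\frac{2k}T\Big)-2\rho\ge(1-\rho)\frac\beta{32}-2\rho>0 .$$
So type $v$ takes treatment $i$ when it is recommended. Except with a further probability $1/T$, the IV equation now gives $|\hat\theta_i-\theta_i|\le(2/p)(\varepsilon_0+\varepsilon_{i-1})\le\varepsilon_i$. This is the second claim.

**Regret.** Except with probability $k/T$, the retained set contains a best treatment, and all its members are within $4\varepsilon$ of the best. For $T>4k/m$, every later round therefore has $\mathbb E_ur_t\le m/2+2k/T<m$. By (3) everyone complies, so UCB faces an ordinary bandit. Thus
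$$\mathbb E R(T)\le2k\ell/\rho+2k+8\sigma\sqrt{kT\log T}+6k,$$
which is $O(\sqrt{kT\log T})$ for large $T$. ∎
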